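# Singular Multipliers and Sharp Penalty Rates for Crack Problems with Nonpenetration Condition

Claude

*Autonomous unpublished manuscript*

The Lagrange multiplier of the linearized nonpenetration condition is studied for two- and three-dimensional linearly elastic solids with Lipschitz moduli and an interior crack that is a graph over a convex set. If the normal of the crack is Lipschitz continuous, the multiplier is locally square integrable. For every weaker modulus of continuity of the normal, there are a crack and a load for which the multiplier is not a function. For cracks of class $C^{1,\alpha}$, $0<\alpha<1$, penalization with parameter $\gamma$ converges in $H^1$ at the rate $\gamma^{-\alpha/2}$. A two-dimensional Lamé problem whose contact pressure is a Cantor measure shows that this rate is sharp, and that finite elements of fixed degree on quasi-uniform meshes need not converge faster than $h^{\alpha/2}$. For $\alpha\le1/2$ there are examples in which all iterates of the unpenalized active set method in function space stay a fixed distance from the solution.

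*Keywords: variational inequality; cracks with nonpenetration; Lagrange multiplier; penalization; active sets; lower bounds*

## 1. INTRODUCTION

The subject of this article is the contact pressure between the faces of a crack and its effect on numerical methods. The variational theory of cracks [1] excludes interpenetration by a linear inequality for the jump $[\![u]\!]$ of the displacement. With the potential energy $J$, the crack $\Gamma_C$, and its unit normal $\nu$, the problem reads

$$\text{minimize } J(u)\quad\text{subject to } [\![u]\!]\cdot\nu\ge0\ \text{ on }\Gamma_C. \tag{$P$}$$

Hintermüller, Kovtunenko, and Kunisch [2] point out that the multiplier $\lambda$ of $(P)$ is in general known only as a functional on a trace space, so that complementarity cannot be read pointwise. They therefore pass to

$$\text{minimize } J(u)+\frac\gamma2\int_{\Gamma_C}\min([\![u]\!]\cdot\nu,0)^2 . \tag{$P_\gamma$}$$

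They prove that a semismooth Newton method converges locally superlinearly to the solution $u^\gamma$ [2, Theorem 2.1], and that $u^\gamma\to u$ as $\gamma\to\infty$, without a rate [2, Proposition 2.1]. Their crack is assumed sufficiently smooth, although $(P_\gamma)$ and the Newton iteration make sense for every $C^1$ crack. This raises two questions. When does the multiplier really fail to be a function? How accurate is the penalization in that case?

The earlier results known to us concern smoother geometries. Local $H^2$ regularity for smooth contact surfaces is proved in [1, 3], and fractional estimates of the pressure follow from the shift technique of [4, 5]. The closest work is that of Knees and Schröder [6], who prove $B^{3/2}_{2,\infty}$ regularity of $u$ up to the crack front for cracks whose normal is at least Lipschitz. This falls just short of a square integrable pressure. Chouly and Hild [7] obtain the penalty rate $\gamma^{-1/2-\tau}$ for unilateral contact under the assumption $u\in H^{3/2+\tau}$, $0<\tau\le1/2$. Papadopoulos and Hintermüller [8] show that the active set method converges in function space without penalization for a two-dimensional scalar thin obstacle problem.

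We answer both questions for Lipschitz elastic moduli and interior cracks that are graphs over convex sets. The class $C^{1,1}$ is the exact threshold. For such cracks $\lambda$ is square integrable away from the crack front, whereas every larger class $C^{1,\omega}$ contains a crack on which a piecewise constant load produces a multiplier with a singular part. For $C^{1,\alpha}$ cracks with $0<\alpha<1$ we prove

$$\|u^\gamma-u\|_{H^1}\le C\gamma^{-\alpha/2}$$

with no regularity assumption on $u$. We also construct a plane isotropic example in which the reverse inequality holds for all large $\gamma$. Consequently, no algebraic rate holds for all $C^1$ cracks.

The mechanism is specific to the linearized constraint. For a plane crack $x_2=\varphi(x_1)$, this constraint reads $[\![u_2]\!]\ge\varphi'[\![u_1]\!]$. When the faces slide, the slope of the crack acts as an obstacle, and it is one derivative rougher than the crack itself. Related effects are the adherence of fluids to rugose walls [9] and the vanishing contact area of a fractal Weierstrass punch [10]. Our upper bounds combine the energy comparison of Savaré [11] and the shifts of [4–6] with the positivity of $\lambda$.

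Section 2 contains the setting and the rate of convergence. Section 3 establishes the threshold and its consequence for the unpenalized active set method. Section 4 constructs the Cantor example and proves the lower bounds.

## 2. PENALIZATION FOR CRACKS WITH A CONTINUOUS NORMAL

### 2.1. The Crack Problem and Its Multiplier

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. It is clamped on a part $\Gamma_D$ of its boundary with positive measure, and loaded by $g\in L^2(\Gamma_N)^d$ on the remaining part $\Gamma_N$. The stress is $\sigma_{ij}(u)=c_{ijkl}\varepsilon_{kl}(u)$, where $\varepsilon(u)$ is the symmetric gradient. The moduli $c_{ijkl}$ are Lipschitz continuous, have the usual symmetries, and are uniformly positive definite on symmetric matrices.

Write $x=(s,x_d)$ with $s\in\mathbb R^{d-1}$. The crack is

$$\Gamma_C=\{(s,\varphi(s)):s\in D\},\qquad \bar\Gamma_C\subset\Omega,$$

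with $D\subset\mathbb R^{d-1}$ bounded, open, and convex. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. The crack is of class $C^{1,\omega}$ if $\nabla\varphi$ is bounded on $\mathbb R^{d-1}$ and $|\nabla\varphi(s)-\nabla\varphi(s')|\le C\omega(|s-s'|)$. We assume this throughout, and write $C^{1,\alpha}$ if $\omega(t)=t^\alpha$. By concavity, $\omega(t)/t$ either stays bounded or tends to infinity as $t\to0$.

Put $\Omega_C=\Omega\setminus\bar\Gamma_C$ and $H=\{\xi\in H^1(\Omega_C)^d:\xi=0\text{ on }\Gamma_D\}$, and let

$$a(u,\xi)=\int_{\Omega_C}\sigma_{ij}(u)\varepsilon_{ij}(\xi),\qquad \ell(\xi)=\int_{\Gamma_N}g\cdot\xi,\qquad J(\xi)=\tfrac12a(\xi,\xi)-\ell(\xi).$$

By Korn's inequality, $(P)$ and $(P_\gamma)$ have unique solutions $u,u^\gamma\in H$.

We flatten the crack by $\Phi(x)=x+\varphi(s)e_d$, or by any $C^{1,\omega}$ diffeomorphism that agrees with this map near $\bar D\times\{0\}$. We write $\xi$ for $\xi\circ\Phi$, without rotating its components. Then $a(u,\xi)=\int A\nabla u:\nabla\xi$, where $A$ has modulus of continuity $C\omega$. The $H^1$ norm in these coordinates is denoted by $\|\cdot\|$.

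Let $f_h=f(\cdot+h)$ and $\Delta_hf=f_h-f$ for $h\in\mathbb R^{d-1}$. Define

$$X=\{f\in H^{1/2}(\mathbb R^{d-1}):f=0\text{ outside }D\},\qquad \|f\|_{1/2}^2=\|f\|_{L^2}^2+\int_{|k|<1}\|\Delta_kf\|_{L^2}^2\frac{dk}{|k|^d}.$$

Note that $\|\,|V|\,\|_{1/2}\le\|V\|_{1/2}$. The jump is a bounded map from $H$ onto $X^d$. It has a bounded linear right inverse $E$ whose values vanish near the outer boundary. We set

$$n=(-\nabla\varphi,1),\qquad v=[\![u]\!],\qquad w=v\cdot n,$$

and define $v^\gamma,w^\gamma$ likewise. Thus $\nu=n/|n|$, the surface element is $|n|\,ds$, and the constraint is $w\ge0$.

An admissible $u$ solves $(P)$ if and only if there is $T\in(X^d)^*$ with

$$a(u,\xi)-\ell(\xi)=\langle T,[\![\xi]\!]\rangle\quad\text{for all }\xi\in H, \tag{1}$$

$$\langle T,v\rangle=0,\qquad \langle T,V\rangle\ge0\quad\text{whenever }V\cdot n\ge0. \tag{2}$$

Multiplication by $n$ need not preserve $X$, so we define the multiplier by $\langle\lambda,f\rangle=\langle T,fe_d\rangle$. Since $n_d=1$, (2) gives, for $V\in X^d$ and $f\in X$,

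$$V\cdot n\le f\quad\Longrightarrow\quad\langle T,V\rangle\le\langle\lambda,f\rangle. \tag{3}$$

In particular, $\lambda$ is a nonnegative Radon measure on $D$. We write $\lambda_a$ for the density of its absolutely continuous part.

For $y\in D$ and $0<t\le1$ let $S_{t,y}(s)=s+t(s-y)$. Fix $0\le\rho\in C_c^\infty(D)$ with integral one, and put

$$M_tf=\int\rho(y)\,f\circ S_{t,y}\,dy .$$

This is a mollification at scale $t$ followed by a dilation. By convexity it maps $L^2(D)$, extended by zero, into $C_c^\infty(D)$. The operators $M_t$ preserve positivity, are uniformly bounded on $X$, and tend strongly to the identity in $X$ and in $L^2(D)$. Moreover,

$$\|M_tf\|_{1/2}+t^{-1/2}\|M_tf\|_{L^2}\le Ct^{-1/2}\|f\|_{L^2}, \tag{4}$$

$$|M_t(V\cdot n)-(M_tV)\cdot n|\le C\omega(t)M_t|V|. \tag{5}$$

Define $0\le\lambda_t\in L^2(D)$ by $\int\lambda_tf\,ds=\langle\lambda,M_tf\rangle$. Applying (3) to $\pm M_tV$ and using (5), we obtain

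$$\Big|\int\lambda_t\,V\cdot n\,ds-\langle T,M_tV\rangle\Big|\le C\omega(t)\|V\|_{1/2}\qquad\text{for }V\in X^d. \tag{6}$$

**Lemma 2.1.** *We have $\langle T,V\rangle=\int V\cdot n\,d\lambda$ for $V\in C_c^\infty(D)^d$, and $\lambda_aw=0$ a.e. If $\lambda$ is absolutely continuous, then $\langle\lambda,f\rangle=\int\lambda_af\,ds$ for all $f\in X$.*

**Proof.** The first assertion follows from (6) as $t\to0$. Taking $V=v$ in (6) gives $\int\lambda_aM_tw\le\int\lambda_tw\to\langle T,v\rangle=0$, so the second follows from Fatou's lemma. That lemma also yields $\int\lambda_af\le\langle\lambda,f\rangle$ for $0\le f\in X$. Hence $\int\lambda_a|M_tf-f|\le C\|M_tf-f\|_{1/2}\to0$ for every $f\in X$, which proves the last assertion. ∎

Thus $\lambda$ is the contact pressure. For smooth cracks it is the multiplier of [2, (6)].

### 2.2. Shift Estimates and the Rate of Convergence

A shifted solution violates the constraint by $O(\omega(t))$ times the size of its jump. By (3), this pointwise bound suffices to control the energy.

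**Proposition 2.1.** *For small $t$, uniformly in $y\in D$ and with $S=S_{t,y}$,*

$$\|v\circ S-v\|_{1/2}^2+|\langle T,v\circ S\rangle|\le C\omega(t), \tag{7}$$

$$|\langle T,V\circ S-V\rangle|\le C\omega(t)^{1/2}\|V\|_{1/2}\qquad\text{for }V\in X^d. \tag{8}$$

*For small $h$,*

$$\|\Delta_h^2v\|_{L^2}^2\le C|h|\,\omega(|h|). \tag{9}$$

**Proof.** Extend $S$ by $S(x)=x+t\zeta(x)(s-y,0)$, where the smooth cutoff $\zeta$ equals one near $\bar D\times\{0\}$ and vanishes near the outer boundary. For small $t$ this is a diffeomorphism that preserves $x_d$, and $S^{-1}$ maps the crack into itself. Hence $\xi\circ S\in H$ for $\xi\in H$, with jump $[\![\xi]\!]\circ S$ and $\ell(\xi\circ S)=\ell(\xi)$. A change of variables and $t\le C\omega(t)$ give

$$|a(z\circ S,\xi\circ S)-a(z,\xi)|\le C\omega(t)\|z\|\,\|\xi\|. \tag{10}$$

By (1) and (2),

$$J(u\circ S)-J(u)=\tfrac12a(u\circ S-u,u\circ S-u)+\langle T,v\circ S\rangle.$$

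The left side is $O(\omega(t))$ by (10). Since $(v\circ S)\cdot n\ge-C\omega(t)|v\circ S|$, (3) bounds the last term from below by $-C\omega(t)$. Both terms on the right are therefore $O(\omega(t))$. This proves (7) and $\|u\circ S-u\|^2\le C\omega(t)$.

For $\xi=EV$ we have

$$\langle T,V\circ S-V\rangle=a(u-u\circ S,\xi\circ S)+a(u\circ S,\xi\circ S)-a(u,\xi),$$

which gives (8).

Finally, fix a closed ball in $D$ with center $y_0$ and radius $r_0$. For $t=|h|/r_0$ and $y=y_0-h/t$ we have $S_{t,y}=S_{t,y_0}+h$. Applying (7) to $y$ and $y_0$ yields $\|\Delta_hv\|_{1/2}^2\le C\omega(|h|)$. Now use $\|\Delta_hf\|_{L^2}^2\le C|h|\,\|f\|_{1/2}^2$ with $f=\Delta_hv$. ∎

The penalized pressure is $\lambda^\gamma=\gamma(w^\gamma)^-/|n|$, where $f^-=\max(-f,0)$. It is $-\mu^\gamma$ in the notation of [2], and satisfies

$$a(u^\gamma,\xi)-\ell(\xi)=\int_D\lambda^\gamma[\![\xi]\!]\cdot n\,ds\qquad\text{for all }\xi\in H. \tag{11}$$

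**Theorem 2.1.** *Let the crack be of class $C^{1,\alpha}$ with $0<\alpha<1$. Then, for all large $\gamma$,*

$$\|u^\gamma-u\|\le C\gamma^{-\alpha/2},\qquad\|\lambda^\gamma\|_{L^2}\le C\gamma^{(1-\alpha)/2}.$$

**Proof.** Averaging (7) and (8) over $y$ and using (6) gives

$$\int\lambda_tw\le Ct^\alpha,\qquad\Big|\int\lambda_tV\cdot n-\langle T,V\rangle\Big|\le Ct^{\alpha/2}\|V\|_{1/2}. \tag{12}$$

To bound $\lambda_t$, consider

$$N(t)=\sup\{\langle\lambda,f\rangle:f\in X,\ \|f\|_{1/2}+t^{-1/2}\|f\|_{L^2}\le1\}\le\|\lambda\|_{X^*}.$$

Split $f=(f-M_tf)+M_tf$. By (8) and (4), for $0<\theta<1$ and small $t$,

$$N(\theta t)\le Ct^{\alpha/2}+C_1\theta^{1/2}N(t).$$

As $\alpha<1$, we can fix $\theta$ with $C_1\theta^{1/2}\le\frac12\theta^{\alpha/2}$. Iteration gives $N(t)\le Ct^{\alpha/2}$. By (4),

$$\|\lambda_t\|_{L^2}\le Ct^{(\alpha-1)/2}. \tag{13}$$

Test (1) and (11) with $z=u^\gamma-u$. We have $w\ge0$ and $w^\gamma\ge-|n|\lambda^\gamma/\gamma$, with equality in the latter where $\lambda^\gamma>0$. Hence (12) yields

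$$\begin{aligned}a(z,z)&\le\int(\lambda^\gamma-\lambda_t)(w^\gamma-w)+Ct^{\alpha/2}\|z\|\\&\le\frac1\gamma\int|n|\lambda^\gamma(\lambda_t-\lambda^\gamma)+Ct^\alpha+Ct^{\alpha/2}\|z\|.\end{aligned}$$

By Young's inequality and (13),

$$\|z\|^2+\gamma^{-1}\|\lambda^\gamma\|_{L^2}^2\le C(t^\alpha+\gamma^{-1}t^{\alpha-1}).$$

Choose $t=1/\gamma$. ∎

## 3. THE THRESHOLD FOR POINTWISE COMPLEMENTARITY

### 3.1. Cracks with a Lipschitz Normal

We first estimate the term produced by shifting the normal.

**Lemma 3.1.** *If $n$ is Lipschitz continuous and $V\in H^{1/2}(\mathbb R^{d-1})^d$, then*

$$\int_{|h|<1}\|V\cdot\Delta_hn\|_{1/2}^2\,\frac{dh}{|h|^d}<\infty.$$

**Proof.** We have $\Delta_k(V\cdot\Delta_hn)=\Delta_kV\cdot(\Delta_hn)_k+V\cdot\Delta_k\Delta_hn$. The first term and the $L^2$ part of the norm contribute at most $C\|V\|_{1/2}^2\int_{|h|<1}|h|^{2-d}dh<\infty$. It remains to show $\int|V|^2Q<\infty$, where

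$$Q(s)=\iint_{|h|,|k|<1}|\Delta_k\Delta_hn(s)|^2\frac{dh\,dk}{|h|^d|k|^d}.$$

We claim that every cube $I\subset\mathbb R^{d-1}$ of side $r\le1$ satisfies

$$\int_IQ\le C|I|\,(1+\log(1/r)). \tag{14}$$

In the range $|h|,|k|<r$, subtract from $n$ its value at a point of $I$ and multiply by a cutoff at scale $r$ that equals one within distance $2r$ of $I$. The resulting function $F$ satisfies $\|\nabla F\|_{L^2}^2\le C|I|$. By Plancherel's theorem, this range contributes at most $C\|\nabla F\|_{L^2}^2$. In the remaining range, $|\Delta_k\Delta_hn|\le C\min(|h|,|k|)$, and integration gives $C|I|\log(1/r)$. This proves (14).

Let $P_jV$ consist of the averages of $V$ on the dyadic cubes of side $2^{-j}$. Put $V^0=P_0V$ and $V^j=P_jV-P_{j-1}V$. The fractional Poincaré inequality gives $\|V^j\|_{L^2}\le C2^{-j/2}\|V\|_{1/2}$. Since $V^j$ is constant on those cubes, (14) implies

$$\|V\sqrt Q\|_{L^2}\le C\sum_{j\ge0}(1+j)^{1/2}2^{-j/2}\|V\|_{1/2}<\infty.\qquad∎$$

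**Theorem 3.1.** *If the crack is of class $C^{1,1}$, then $\lambda\in L^2_{\rm loc}(D)$ and $\min(\lambda,w)=0$ a.e.*

**Proof.** Let $0\le\zeta\le1$ be smooth and supported in a small ball centered on $D\times\{0\}$, away from the crack front and the outer boundary. Put $U=\zeta u$, $V=[\![U]\!]$, $\tilde T=\zeta T$, and $\tilde\lambda=\zeta\lambda$. The last two are functionals on $H^{1/2}(\mathbb R^{d-1})$ and satisfy (3). Applying (2) to $\zeta^2v$ and $(1-\zeta^2)v$ shows that $\langle\tilde T,V\rangle=0$.

For every $\xi$ of class $H^1$ on both half-spaces, (1) gives

$$a(U,\xi)=\langle\tilde T,[\![\xi]\!]\rangle+\int A(u\otimes\nabla\zeta):\nabla\xi-\int A\nabla u:(\xi\otimes\nabla\zeta).$$

Replace $\xi$ by $\Delta_{-h}\xi$ with $h$ small. As $A$ is Lipschitz and $A(u\otimes\nabla\zeta)$ is $H^1$ on both half-spaces,

$$a(\Delta_hU,\xi)=\langle\Delta_h\tilde T,[\![\xi]\!]\rangle+O(|h|\,\|\xi\|). \tag{15}$$

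In particular,

$$\|\Delta_h\tilde\lambda\|_{H^{-1/2}}\le C(\|\Delta_hU\|+|h|). \tag{16}$$

From $V\cdot n\ge0$ we get $-V_h\cdot n\le V_h\cdot\Delta_hn$ and $-V\cdot n_h\le-V\cdot\Delta_hn$. Therefore (3) and its translate give

$$\begin{aligned}\langle\Delta_h\tilde T,\Delta_hV\rangle&=-\langle\tilde T,V_h\rangle-\langle\tilde T_h,V\rangle\\&\le\langle\tilde\lambda,\Delta_hV\cdot\Delta_hn\rangle-\langle\Delta_h\tilde\lambda,V\cdot\Delta_hn\rangle.\end{aligned}$$

By positivity, the first term in the last line is at most $C|h|\langle\tilde\lambda,|\Delta_hV|\rangle\le C|h|\,\|\Delta_hU\|$. Taking $\xi=\Delta_hU$ in (15) and using (16) and Korn's inequality, we find

$$\|\Delta_hU\|+\|\Delta_h\tilde\lambda\|_{H^{-1/2}}\le C\big(|h|+\|V\cdot\Delta_hn\|_{1/2}\big).$$

By Lemma 3.1, $\int_{|h|<h_0}\|\Delta_h\tilde\lambda\|_{H^{-1/2}}^2|h|^{-d}dh<\infty$ for some $h_0>0$. For large $|k|$ we have $\int_{|h|<h_0}|e^{ih\cdot k}-1|^2|h|^{-d}dh\ge c|k|$. Plancherel's theorem thus gives $\tilde\lambda\in L^2$. Complementarity follows from Lemma 2.1. ∎

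### 3.2. Cracks with a Weierstrass Normal

Now let $\omega(t)/t\to\infty$ as $t\to0$, and put $\omega_k=\omega(2^{-k})$. Choose $\vartheta<1$ and an infinite set $\mathcal K\subset\mathbb N$ whose consecutive elements $k<k'$ satisfy

$$\omega_{k'}\le\vartheta\,\omega_k,\qquad2^k\omega_k\le\vartheta\,2^{k'}\omega_{k'}.$$

For $\omega(t)=t^\alpha$ with $\alpha<1$, one can take $\mathcal K=\mathbb N$. For an amplitude $\beta>0$ such that $\bar\Gamma_C\subset\Omega$, define

$$\psi(\tau)=\sum_{k\in\mathcal K}\omega_k\cos(2^k\pi\tau),\qquad\varphi(s)=\beta\sum_{i=1}^{d-1}\int_0^{s_i}\psi(\tau)\,d\tau. \tag{17}$$

Summing two geometric series gives $|\Delta_h\psi|\le\sum\omega_k\min(2,2^k\pi|h|)\le C\omega(|h|)$. So the crack is of class $C^{1,\omega}$.

The next lemma says that a tangential field smoother than this normal must vanish.

**Lemma 3.2.** *Let $\varphi$ be given by (17). Suppose that $V\in L^2(\mathbb R^{d-1})^d$ vanishes outside $D$ and $\|\Delta_h^2V\|_{L^2}=o(\omega(|h|))$. Then $V=0$ a.e. on $Z=\{s\in D:V\cdot n=0\}$.*

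**Proof.** For $k\in\mathcal K$ let

$$b_k(\tau)=\omega_k^{-1}\cos(2^k\pi\tau)\,\Delta^2_{2^{-k}}\psi(\tau).$$

In the second difference, the terms of $\psi$ with index $j>k$ disappear, and the term $j=k$ is multiplied by $4$. A term with $j<k$ has amplitude at most $\pi^24^{j-k}\omega_j\le\pi^22^{j-k}\omega_k$. Thus $b_k-2$ is a trigonometric polynomial with frequencies at least $2^{k-1}\pi$, and the absolute values of its coefficients have a uniformly bounded sum. By the Riemann–Lebesgue lemma, $b_k\to2$ weakly-$*$ in $L^\infty$.

Fix $i<d$, and put $h=2^{-k}e_i$ and $Z_h=Z\cap(Z-h)\cap(Z-2h)$. Then $|Z\setminus Z_h|\to0$. On $Z_h$,

$$0=\Delta_h^2(V\cdot n)=-\beta V_i\,\Delta^2_{2^{-k}}\psi(s_i)+2\Delta_hV\cdot(\Delta_hn)_h+\Delta_h^2V\cdot n_{2h}.$$

The last two terms are $o(\omega_k)$ in $L^1(D)$, so $\int_{Z_h}|V_i|\,|b_k(s_i)|\to0$. The $b_k$ are uniformly bounded, hence

$$2\int_Z|V_i|=\lim_k\int_Z|V_i|\,b_k(s_i)=0.$$

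Finally, $V_d=\sum_{i<d}V_i\partial_i\varphi=0$ a.e. on $Z$. ∎

Let $u^0$ be the equilibrium displacement of the body without a crack under the load $g$, and let $\sigma^0=\sigma(u^0)$. Since $u^0\in H^2_{\rm loc}(\Omega)^d$, this stress has an $L^2$ trace on $\Gamma_C$. Green's formula gives

$$a(u^0,\xi)-\ell(\xi)=-\int_D\sigma^0n\cdot[\![\xi]\!]\,ds. \tag{18}$$

**Theorem 3.2.** *Let $\omega(t)/t\to\infty$, and let the crack be given by (17).*

(a) *For every load, $v=0$ a.e. on the contact set $\{w=0\}$.*

(b) *There is $\kappa_0>0$, independent of the load, with the following property. Suppose that $|\sigma^0n+pn|\le\kappa_0p$ on the crack for a constant $p>0$, and that $\sigma^0n$ is not a.e. parallel to $n$. Then $\langle\lambda,|v|\rangle>0$, and $\lambda$ has a nonzero singular part.*

(c) *Let $\Omega=(-2,2)^d$, $\Gamma_D=\{x_1=2\}$, and let $D$ be the unit ball. For a homogeneous isotropic solid with Lamé constants $\lambda_L,\mu_L>0$, there is a piecewise constant load that satisfies the hypotheses of* (b) *for all small $\beta$.*

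**Proof.** (a) By (9), $\|\Delta_h^2v\|_{L^2}\le C(|h|\omega(|h|))^{1/2}=o(\omega(|h|))$. Apply Lemma 3.2.

(b) Put $z=u-u^0$ and $b=\sigma^0n+pn$. Then $[\![z]\!]=v$, and (1) and (18) give

$$a(z,\xi)=\langle T,[\![\xi]\!]\rangle+\int(b-pn)\cdot[\![\xi]\!]. \tag{19}$$

Taking $\xi=z$ yields $a(z,z)\le\kappa_0p\int|v|$. Next take $\xi=E(|v|e_d)$. Then $|a(z,\xi)|\le C_0a(z,z)$ with $C_0$ independent of the load. Hence

$$\langle\lambda,|v|\rangle=a(z,\xi)+\int(p-b_d)|v|\ge p\,(1-\kappa_0-C_0\kappa_0)\int|v|.$$

Choose $\kappa_0=1/(2+2C_0)$. If $v=0$, then $z=0$ and $T=-\sigma^0n$. By Lemma 2.1, $\sigma^0n$ would be parallel to $n$, which is excluded. So $\langle\lambda,|v|\rangle>0$.

On the other hand, $\lambda_aw=0$ and (a) imply $\lambda_a|v|=0$ a.e. By Lemma 2.1, $\lambda$ cannot be absolutely continuous.

(c) Let $g$ be the traction of $u^0=(2-x_1)e_1$. Then $\sigma^0=-\lambda_LI-2\mu_Le_1\otimes e_1$. With $p=\lambda_L$ we have $b=2\mu_L\beta\psi(s_1)e_1$. This vector is $O(\beta)$ and is not parallel to $n$ where $\psi\ne0$.

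To see that $C_0$ stays bounded as $\beta\to0$, flatten by $\Phi(x)=x+\zeta(x)\varphi(s)e_d$ with a fixed cutoff $\zeta\in C_c^\infty(\Omega)$. The flattened domain and $E$ are then independent of $\beta$, and $A$ tends uniformly to the Lamé tensor. ∎

Theorems 3.1 and 3.2 combine as follows. In the setting of section 2.1, *the multiplier is a function for all problems with a $C^{1,\omega}$ crack if and only if $\omega(t)=O(t)$.*

### 3.3. The Active Set Method without Penalization

In function space, a step of the active set method [2, Algorithm 2] selects a measurable set $\mathcal A\subset D$ and computes

$$u_{\mathcal A}=\operatorname{argmin}\{J(\xi):\xi\in H,\ [\![\xi]\!]\cdot n=0\text{ a.e. on }\mathcal A\}.$$

The following obstruction does not depend on how the sets are selected.

**Theorem 3.3.** *Let the crack be given by (17) with $\omega(t)=t^\alpha$, $0<\alpha\le1/2$, and let the load satisfy the hypotheses of Theorem 3.2*(b)*. Then $\inf_{\mathcal A}\|u_{\mathcal A}-u\|>0$.*

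**Proof.** Every $V\in X^d$ satisfies $\|\Delta_h^2V\|_{L^2}=o(|h|^{1/2})$, by Plancherel's theorem and dominated convergence. Lemma 3.2 thus gives $[\![u_{\mathcal A}]\!]=0$ a.e. on $\mathcal A$.

Define $G(\xi)=a(\xi,E(|[\![\xi]\!]|e_d))$. The field $E(|[\![u_{\mathcal A}]\!]|e_d)$ is an admissible variation for $u_{\mathcal A}$, and $\ell$ vanishes on it. So $G(u_{\mathcal A})=0$ for every $\mathcal A$, whereas $G(u)=\langle\lambda,|v|\rangle>0$.

It remains to note that $G$ is continuous. Indeed, if $\xi_j\to\xi$ in $H$, then $|[\![\xi_j]\!]|$ is bounded in $X$ and converges in $L^2$, hence converges weakly in $X$ to $|[\![\xi]\!]|$. ∎

## 4. SHARPNESS OF THE RATE

### 4.1. 2D-Lamé Problem with a Cantor Contact Set

Let $d=2$, $\Omega=(-R,R)^2$, $\Gamma_D=\{x_1=R\}$, and $D=(-1,1)$. The solid is homogeneous and isotropic, with constants $\lambda_L,\mu_L>0$ and tensor $A_0$. For $\kappa>0$, let $g$ be the piecewise constant traction of

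$$u^0=(x_1-R)\,(\kappa/\lambda_L,\ 1/\mu_L)^\top. \tag{20}$$

Thus $\sigma^0e_2=(1,\kappa)^\top$. We write $B_r(s)$ for the disc of radius $r$ about $(s,0)$, and take gradients off the crack.

We use the classical regularity theory for a straight crack [12, Chapter 4]. Suppose that an $H^1$ field solves the homogeneous Lamé system in an open set cut by $\bar D\times\{0\}$, with traction-free faces. Then, on compact subsets of the open set,

$$|[\![z]\!](s)|\le C\sqrt{1-s^2}\,\|z\|_{H^1}. \tag{21}$$

Away from the tips, its derivatives are locally bounded up to each face by $C\|z\|_{H^1}$.

Let $u^\flat$ be the unconstrained minimizer of $J$ for the straight crack $\varphi=0$.

**Lemma 4.1.** *For large $R$ we have $[\![u^\flat]\!]=(j_1,\kappa j_2)^\top$, where $j_1,j_2$ are independent of $\kappa$, $j_1\ge c\sqrt{1-s^2}$, and $3/4\le j_2/j_1\le5/4$.*

**Proof.** By (18), $u^\flat-u^0=z^1+\kappa z^2$, where $a(z^i,\xi)=\int[\![\xi_i]\!]$ for $\xi\in H$. Reflection in $x_2=0$ shows that $[\![z^i]\!]=j_ie_i$.

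The corresponding solution $z^i_\infty$ in the whole plane is the Griffith field [13]. Its jump is $c_L\sqrt{1-s^2}\,e_i$, with the same $c_L>0$ for both $i$, and $|z^i_\infty|+|x||\nabla z^i_\infty|=O(|x|^{-1})$.

Let $\zeta_R$ be a cutoff at scale $R$, supported in $B_R(0)$ and equal to one on $B_{R/2}(0)$. Then

$$a(\zeta_Rz^i_\infty,\xi)-\int[\![\xi_i]\!]=\int A_0(z^i_\infty\otimes\nabla\zeta_R):\nabla\xi-\int A_0\nabla z^i_\infty:(\xi\otimes\nabla\zeta_R).$$

The left side vanishes on rigid motions. The scaled Korn–Poincaré inequality on the annulus therefore bounds it by $CR^{-1}\|\varepsilon(\xi)\|_{L^2}$. It follows that $\|\varepsilon(\zeta_Rz^i_\infty-z^i)\|_{L^2}\le C/R$. Apply (21) in $B_2(0)$ to this difference, after subtracting a rigid motion. We obtain $j_i=(c_L+O(1/R))\sqrt{1-s^2}$ uniformly on $D$. ∎

Fix such an $R$ and an exponent $0<\alpha<1$. The next lemma is an instance of Campanato's comparison method [14].

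**Lemma 4.2.** *There is $\kappa_1>0$ such that the following holds. Let $\|A-A_0\|_\infty\le\kappa_1$, and let $z\in H$ satisfy $\|z\|\le M$. Suppose that, for all $|s|\le1/4$ and $0<r\le1/4$,*

$$\Big|\int A\nabla z:\nabla\xi\Big|\le Mr^\alpha\|\nabla\xi\|_{L^2}$$

*whenever $\xi\in H$ vanishes outside $B_r(s)$. Then, for these $s$ and $r$,*

$$\|\nabla z\|_{L^2(B_r(s))}\le CMr^\alpha,\qquad\|[\![z]\!]\|_{C^{0,\alpha}[-1/4,1/4]}\le CM.$$

**Proof.** Let $\Psi(r)$ be the $L^2$ norm of $\nabla z$ on one half of $B_r(s)$. On this half-disc, let $z_0$ solve the homogeneous Lamé system with $z_0=z$ on the arc and zero traction on the diameter. Korn's inequality gives $\|\nabla(z-z_0)\|_{L^2}\le C(\kappa_1\Psi(r)+Mr^\alpha)$. Combining this with the scaled gradient bound for $z_0$, we get

$$\Psi(\theta r)\le C_2(\theta+\kappa_1)\Psi(r)+CMr^\alpha\qquad(0<\theta\le1/2).$$

Choose $\kappa_1=\theta$ with $2C_2\theta\le\frac12\theta^\alpha$ and iterate to obtain the first estimate. The mean oscillation of the trace of $z$ on $(s-r,s+r)$ is at most $C\Psi(r)$. Campanato's characterization of Hölder functions gives the second estimate. ∎

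Put $q=2^{-1/\alpha}<1/2$. Start from $[-\delta/2,\delta/2]$ and repeatedly replace each interval by its two end subintervals of relative length $q$. This defines a Cantor set $\mathcal C$. Let $m$ be the probability measure giving mass $2^{-k}$ to each interval of generation $k$. Then

$$m(B_r(s))\le C(r/\delta)^\alpha. \tag{22}$$

For $F\in C_c^\infty(B_r(s))$ we have $|F(x)|\le C\int|\nabla F(y)|\,|x-y|^{-1}dy$. The Cauchy–Schwarz inequality and (22) yield

$$\int|F|\,dm\le C\Big(\iint_{B_r(s)^2}\log\frac{4r}{|x-x'|}\,dm\,dm\Big)^{1/2}\|\nabla F\|_{L^2}\le C(r/\delta)^\alpha\|\nabla F\|_{L^2}. \tag{23}$$

By density, restriction extends to a bounded map $X\to L^1(m)$. By even reflection, (23) also applies to the traces on either crack face.

**Theorem 4.1.** *Let $0<\alpha<1$. There is $\kappa>0$ such that, for every sufficiently small $\delta$, a crack of class $C^{1,\alpha}$ exists with the following properties. It is straight for $|s|\ge3\delta$. Under the load (20), the jump $v$ is continuous on $D$, the contact set is exactly $\mathcal C$, and $\lambda=\delta m$. Moreover,*

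$$w\le C\operatorname{dist}(\cdot,\mathcal C)\ \text{ on }[-\delta,\delta],\qquad\|\nabla u\|_{L^2(B_r(s))}\le Cr^\alpha\ \text{ for }s\in\mathcal C,\ r\le\tfrac14. \tag{24}$$

**Proof.** We prescribe the pressure and find the crack by a fixed point argument.

*Step 1: A family of cracks.* Take $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Take $0\le\chi_1\in C_c^\infty(2,3)$ with integral one. For $\delta<1/32$ let

$$\mathcal F=\{f\in C[-2\delta,2\delta]:|f-\kappa|\le\kappa/2\}.$$

For $f\in\mathcal F$ define $\varphi_f$ by $\varphi_f(-1)=0$ and

$$\varphi_f'=\theta_f-\frac1\delta\chi_1\Big(\frac s\delta\Big)\int\theta_f,\qquad\theta_f=\chi\Big(\frac s\delta\Big)\big(f-\kappa\operatorname{dist}(s,\mathcal C)\big)\ge0.$$

Then $\varphi_f$ vanishes for $|s|\ge3\delta$, and $|\varphi_f'|+\delta^{-1}|\varphi_f|\le C\kappa$.

Flatten by $\Phi_f(x)=x+\varphi_f(s)\chi(x_2/\delta)e_2$. For small $\kappa$ this is a $C^1$ diffeomorphism of $\Omega$. The resulting tensor $A_f$ equals $A_0$ outside $B_{4\delta}(0)$ and satisfies $|A_f-A_0|\le C\kappa$. Fix $\kappa$ so small that the forms $a_f$ are uniformly coercive and Lemma 4.2 applies. In Step 2 the constants do not depend on $\delta$ or $f$.

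*Step 2: A linear problem.* With $n_f=(-\varphi_f',1)$, let $u_f\in H$ solve

$$a_f(u_f,\xi)-\ell(\xi)=\delta\int[\![\xi]\!]\cdot n_f\,dm\qquad\text{for all }\xi\in H. \tag{25}$$

The difference $z=u_f-u^\flat$ satisfies

$$a_f(z,\xi)=\int(A_0-A_f)\nabla u^\flat:\nabla\xi+\delta\int[\![\xi]\!]\cdot n_f\,dm.$$

The gradient of $u^\flat$ is bounded on $B_{1/2}(0)$. If $\xi$ vanishes outside a disc $B_r(s)$ as in Lemma 4.2, then (23) bounds the right side by

$$C\big(\min(r,\delta)+\delta^{1-\alpha}r^\alpha\big)\|\nabla\xi\|_{L^2}\le C\delta^{1-\alpha}r^\alpha\|\nabla\xi\|_{L^2}.$$

For general $\xi$, a fixed cutoff gives the bound $C\delta^{1-\alpha}\|\xi\|$. Hence $\|z\|\le C\delta^{1-\alpha}$.

Apply Lemma 4.2 for $|s|\le1/4$. For $|s|\ge1/4$, apply (21) in $B_2(0)\setminus\bar B_{1/8}(0)$. We obtain

$$\|[\![z]\!]\|_{C^{0,\alpha}[-1/4,1/4]}\le C\delta^{1-\alpha},\qquad|[\![z]\!](s)|\le C\delta^{1-\alpha}\sqrt{1-s^2}\ \text{ on }D. \tag{26}$$

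By Lemma 4.1, for small $\delta$ the jump $v_f=[\![u_f]\!]$ satisfies

$$v_{f,1}\ge c\sqrt{1-s^2},\qquad|v_{f,2}/v_{f,1}-\kappa|\le\kappa/2\quad\text{on }D. \tag{27}$$

*Step 3: The fixed point.* By (26) and (27), the map $f\mapsto(v_{f,2}/v_{f,1})|_{[-2\delta,2\delta]}$ sends $\mathcal F$ into a subset of $\mathcal F$ that is bounded in $C^{0,\alpha}$. This map is continuous. Indeed, uniform convergence of $f$ implies uniform convergence of $A_f$ and $n_f$, hence convergence of $u_f$ in $H$. By (26), the jumps then converge uniformly on $[-2\delta,2\delta]$.

Schauder's theorem provides a fixed point $f\in C^{0,\alpha}$. Its crack is of class $C^{1,\alpha}$. Dropping the index $f$, we have

$$w=v_2-\varphi'v_1=\big(1-\chi(s/\delta)\big)v_2+\Big(\kappa\chi(s/\delta)\operatorname{dist}(s,\mathcal C)+\frac1\delta\chi_1(s/\delta)\int\theta_f\Big)v_1.$$

By (27), $w$ vanishes on $\mathcal C$ and is positive elsewhere in $D$.

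*Step 4: Optimality.* Let $T$ be the functional on the right of (25). If $V\in X^2$ and $V\cdot n\ge0$ a.e., then (5) and (23) give

$$\langle T,M_tV\rangle\ge-Ct^\alpha\int M_t|V|\,dm\to0.$$

So $\langle T,V\rangle\ge0$. Since $v$ is continuous, $\langle T,v\rangle=\lim\langle T,M_tv\rangle=\delta\int w\,dm=0$. Thus (1) and (2) hold, $u_f$ solves $(P)$, and $\lambda=\delta m$. The bounds (24) follow from the formula for $w$ and Lemma 4.2. ∎

### 4.2. Lower Bounds for Penalization and Discretization

Fix one of the problems of Theorem 4.1. Constants may now depend on $\delta$.

An interval $I$ of generation $k$ has length $r=\delta q^k$ and mass $\lambda(I)=\delta^{1-\alpha}r^\alpha$. There are $2^k=(\delta/r)^\alpha$ such intervals. Let $\hat I$ be the concentric open interval of length $(2-2q)r$, and let $B_I$ be the disc with diameter $\hat I$. The discs of one generation are disjoint. Let $G_I$ be the middle half of the gap removed from $I$ in the next generation.

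We use test fields equal to $\zeta e_2$ above the crack and zero below it, where $\zeta\in C_c^\infty(B_I)$, $0\le\zeta\le1$, and $\|\nabla\zeta\|_{L^2}\le C$. Taking $\zeta=1$ on $I$ in (1) gives

$$\|\nabla u\|_{L^2(B_I)}\ge cr^\alpha. \tag{28}$$

**Theorem 4.2.** *For the problem of Theorem 4.1 and all large $\gamma$,*

$$c\gamma^{-\alpha/2}\le\|u^\gamma-u\|\le C\gamma^{-\alpha/2},\qquad c\gamma^{(1-\alpha)/2}\le\|\lambda^\gamma\|_{L^2}\le C\gamma^{(1-\alpha)/2}.$$

**Proof.** The upper bounds are those of Theorem 2.1. Put $z=u^\gamma-u$, $W=[\![z]\!]$, and $\eta_I=\|\nabla z\|_{L^2(B_I)}$. Subtract (1) from (11) and use two test fields, one with $\zeta=1$ on $I$, and one with $\zeta=1$ on $G_I$ and $\zeta=0$ on $\mathcal C$. This gives

$$\lambda(I)\le\int_{\hat I}\lambda^\gamma+C\eta_I,\qquad\int_{G_I}\lambda^\gamma\le C\eta_I. \tag{29}$$

Let $W_I$ be the mean of $W$ on $\hat I$, and let $s_I$ be the midpoint of $I$. The scaled trace and Poincaré inequalities give $\int_{\hat I}|W-W_I|\le Cr\eta_I$. From $w^\gamma=w+W\cdot n$ and (24) we obtain

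$$\int_{\hat I}|w^\gamma-W_I\cdot n(s_I)|\le Cr\,(r+\eta_I+r^\alpha|W_I|).$$

The negative part is a Lipschitz function, $|G_I|\ge cr$, and $\lambda^\gamma$ is comparable to $\gamma(w^\gamma)^-$. Therefore

$$\int_{\hat I}\lambda^\gamma\le C\int_{G_I}\lambda^\gamma+C\gamma r\,(r+\eta_I+r^\alpha|W_I|).$$

Choose the generation with $q<\gamma r\le1$. Then (29) implies

$$r^\alpha\le C(\eta_I+r+r^\alpha|W_I|). \tag{30}$$

By Hölder's inequality, the Sobolev embedding, and Theorem 2.1,

$$|W_I|\le Cr^{-\alpha/4}\|W\|_{L^{4/\alpha}}\le Cr^{-\alpha/4}\|z\|\le Cr^{\alpha/4}.$$

For large $\gamma$ the last two terms of (30) can thus be absorbed, and $\eta_I\ge cr^\alpha$ for every $I$. Summation gives

$$\|z\|^2\ge\sum_I\eta_I^2\ge cr^\alpha\ge c\gamma^{-\alpha}.$$

For the pressure, sum the first inequality of (29) over an arbitrary generation. The Cauchy–Schwarz inequality and Theorem 2.1 give

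$$\delta\le Cr^{(1-\alpha)/2}\|\lambda^\gamma\|_{L^2}+C(\gamma r)^{-\alpha/2}.$$

Choose $qL<\gamma r\le L$, with $L$ fixed and so large that the last term is at most $\delta/2$. ∎

On this crack, the limit of the Newton iteration [2, Algorithm 1] reaches a small accuracy $\tau$ only if $\gamma\ge c\tau^{-2/\alpha}$. The same example limits the accuracy of discretization, however the constraint is imposed.

**Theorem 4.3.** *Consider the problem of Theorem 4.1 and a shape-regular, quasi-uniform family of triangulations of the flattened domain, with mesh size $h$. For small $h$, every $u_h\in H$ that is piecewise polynomial of a fixed degree in the flattened coordinates satisfies*

$$\|u-u_h\|\ge ch^{\alpha/2}.$$

**Proof.** We may assume $\|u-u_h\|\le h^{\alpha/2}$. Take a generation with $r\le h$. Let $U=\bigcup_IB_I$, and let $U'$ be the union of the triangles that meet $U$.

The set $U'$ is covered by at most $Ch^{-\alpha}$ discs of radius $Ch$ centered on $\mathcal C$. By (24), $\|\nabla u\|_{L^2(U')}^2\le Ch^\alpha$, and so the same bound holds for $u_h$.

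By (22), each triangle meets at most $C(h/r)^\alpha$ of the discs $B_I$. Hence $U$ covers at most a fraction $C(r/h)^{2-\alpha}$ of its area. Equivalence of norms on polynomials gives

$$\|\nabla u_h\|_{L^2(U)}^2\le C(r/h)^{2-\alpha}h^\alpha=C(r/h)^{2-2\alpha}r^\alpha.$$

In contrast, (28) gives $\|\nabla u\|_{L^2(U)}^2\ge cr^\alpha$. Choose $q\theta<r/h\le\theta$ with $\theta$ fixed and small. The triangle inequality yields $\|u-u_h\|\ge cr^{\alpha/2}\ge ch^{\alpha/2}$. ∎
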